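# A singly exponential bound on the number of modes of a Gaussian mixture in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $M$ Gaussians on the line has at most $M$ modes. In each dimension $D\ge2$, the published upper bounds grow like $2^{M^2/2}$, even when the components share a covariance matrix. We prove that a mixture of $M\ge2$ Gaussians in $\mathbb R^D$ has at most $M^{CD^5M}$ critical points, where $C$ is an absolute constant. In fixed dimension, this lowers the exponent from order $M^2$ to order $M\log M$. The weights, means and covariances are arbitrary, and degenerate critical points are included.

The proof combines a quantitative form of the fact that a mixture has no curve of critical points with an induction that removes the lightest components. We also review other approaches and give consequences for regression and clustering.

**Keywords:** Gaussian mixtures, number of modes, fewnomials, Łojasiewicz inequalities, kernel density estimation.

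## 1 Introduction

We study how many modes a Gaussian mixture with $M$ components can have. Carreira-Perpiñán and Williams (2003a) proved that the answer in one dimension is $M$, and conjectured the same for homoscedastic and isotropic mixtures in any dimension. That conjecture is false (Carreira-Perpiñán and Williams, 2003b), and even finiteness in higher dimensions was settled only in 2026. The best published general bounds, due to Nguyen (2026), all contain the factor $2^{\binom{M-1}{2}}$. We replace them by $2^{O(M\log M)}$ in every fixed dimension, with no assumption on the size, separation or genericity of the parameters.

Section 2 states and proves the bound. Section 3 compares it with earlier work, and section 4 gives applications.

## 2 The bound

Let $D\ge1$ and $M\ge2$, and let

$$p(\mathbf x)=\sum_{m=1}^M\pi_m|2\pi\boldsymbol\Sigma_m|^{-1/2}e^{-\frac12(\mathbf x-\boldsymbol\mu_m)^T\boldsymbol\Sigma_m^{-1}(\mathbf x-\boldsymbol\mu_m)},\qquad \mathbf x\in\mathbb R^D,\tag{1}$$

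with positive weights $\pi_m$ and positive definite covariances $\boldsymbol\Sigma_m$.

**Theorem 2.1.** *There is an absolute constant $C$ such that every mixture (1) has at most $M^{CD^5M}$ critical points, and hence at most that many modes.*

The idea is to write $p=\sum e^{u_m}$ and, at each critical point, to turn the lightest terms off continuously. If the point hardly moves, it is accounted for by a sum with fewer terms. Otherwise it is associated with a critical point on one of a limited number of hypersurfaces $u_j-u_o=t$. Only the second case is expensive. It lowers the dimension, so it occurs at most $D$ times in the induction.

These deformations take place in $\mathbb C^D$. We write $a\cdot b=\sum a_ib_i$, without conjugation, and $|a|$ for the Euclidean norm. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Positivity of the weights is needed

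For $D\ge2$, the function $e^{-|\mathbf x|^2}-e^{-2|\mathbf x|^2}$ has a sphere of maxima, so the theorem fails for signed weights. In the complex setting, positivity will be replaced by the condition that each $\operatorname{Im}u_i$ is small.

### 2.2 Algebraic functions vary slowly away from a small set

Let $\Gamma\subset\mathbb C^n$ be an irreducible algebraic curve, $\mathcal R$ the normalisation of its projective closure, and $\sigma$ a polynomial that is nonconstant on $\Gamma$. Given a finite list of meromorphic functions on $\mathcal R$, their *exceptional set* $\mathcal E\subset\mathbb C$ consists of $0$ and the finite values of $\sigma$ at:

- the ramification points of $\sigma$;
- the points at infinity of $\Gamma$;
- the zeros and poles of those listed functions that are not identically zero.

The map $\sigma$ is a covering over $\mathbb C\setminus\mathcal E$.

We use the following standard degree estimates. If $\Gamma$ and $\sigma$ have degree at most $\Delta\ge2$, then $\mathcal R$ has genus at most $\Delta^2$. A polynomial of degree at most $\Delta$ defines a meromorphic function of degree at most $\Delta^2$. Applying $d/d\sigma$ creates poles only at zeros of $d\sigma$, and raises a pole order by at most one plus the order of vanishing of $d\sigma$. By the Riemann–Hurwitz formula, derivatives and Wronskians of order at most $\Delta$ therefore have degree at most $\Delta^C$. A list of $\Delta^C$ functions of degree at most $\Delta^C$ has $|\mathcal E|\le\Delta^C$.

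**Lemma 2.2.** *If $f\not\equiv0$ is a listed function of degree at most $\Delta$, then*

$$\left|\frac{d\log f}{d\sigma}\right|\le\frac{C\Delta}{\operatorname{dist}(\sigma,\mathcal E)}.$$

*Consequently, for $K\ge2$, the function $\log f$ changes by at most $C\Delta|\mathcal E|\log K$ along any lift of a segment of length at most $2K$ that stays at distance at least $1/K$ from $\mathcal E$.*

*Proof.* Assume $f$ is nonconstant, and lift a disc that avoids $\mathcal E$. The image of a branch of $\log f$ on it contains no disc of radius greater than $\pi\Delta$, since $f$ takes no value more than $\Delta$ times. Bloch's theorem gives the first claim. For the second, integrate $\sum_{b\in\mathcal E}|\sigma-b|^{-1}$ along the segment. □

The next lemma selects a curve of controlled degree. It uses a deformation familiar from real algebraic geometry (Basu et al., 2006).

**Lemma 2.3.** *Let $q\ge2$. Let $V\subset\mathbb C^n$ be defined by polynomials of degree at most $q$, and let $\sigma,f_1,\dots,f_q$ be polynomials of degree at most $q$. Suppose that $\operatorname{Re}\sigma$ maps $\{w\in V:\max_k|f_k(w)|\le1\}$ onto a set of measure at least $a>0$. Then, with $\Delta=q^{Cn}$, there are an irreducible curve $\Gamma\subset V$ of degree at most $\Delta$ and a holomorphic disc $|\tau|\le1$ in its normalisation on which*

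$$\sigma=\sigma(0)+a\tau/\Delta,\qquad \max_k|f_k|\le2.$$

*Proof.* Let $g_l$ be the equations of $V$. For $v=(\operatorname{Re}w,\operatorname{Im}w,b)\in\mathbb R^{2n+1}$, define the real polynomial

$$\Psi(v,r)=\sum_l|g_l(w)|^2+(\operatorname{Re}\sigma(w)-r)^2+\Big(\sum_k|f_k(w)|^{2q}+b^2-q\Big)^2,$$

and put $m=4q^2+2>\deg\Psi$. For each $r$ in the given set of values, $\Psi(\cdot,r)$ has a zero. The minimisers of $\Psi+\varepsilon\sum v_i^m$ therefore stay bounded as $\varepsilon\downarrow0$ and accumulate at zeros of $\Psi(\cdot,r)$. They satisfy

$$\partial\Psi/\partial v_i+m\varepsilon v_i^{m-1}=0\qquad(1\le i\le 2n+1).$$

For fixed complex $r$ and $\varepsilon\ne0$, these equations have finitely many complex solutions, because their leading forms vanish simultaneously only at zero. So their components in $(v,r,\varepsilon)$-space that are not contained in $\varepsilon=0$ have dimension at most two. By Bézout's inequality, their total degree is at most $\delta=m^{2n+1}$.

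Intersect these components with $\varepsilon=0$, apply the complex-linear extension of $v\mapsto w$, and take the closure. The result has dimension at most one and total degree at most $\delta$. For each of our values $r$, it contains a point of $V$ with $\operatorname{Re}\sigma=r$ and $|f_k|\le q^{1/(2q)}<3/2$.

Discard the components on which $\sigma$ is constant and those not contained in $V$. This loses only finitely many $r$. On the remaining curves, the exceptional sets of the functions $f_k-3$ have at most $(q\delta)^C$ points in total. Some remaining $r$ is thus at distance at least $a(q\delta)^{-C}$ from their real parts. Around the corresponding point, Lemma 2.2 gives a lifted $\sigma$-disc of radius $a(q\delta)^{-C}$ on which each $\log(f_k-3)$ is within $1/10$ of its central value. On this disc $|f_k|\le2$. □

### 2.3 Nearly critical paths are short

Let $h=(h_1,\dots,h_c)$ and $(u_i)_{i\in I}$ be complex polynomials of degree at most two on $\mathbb C^D$, with $0\le c\le D$ and $|I|\le M$. For $H\subset I$, consider the equations

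$$h(z)=0,\qquad\sum_{i\in H}y_i\nabla u_i=\sum_{i\in I}\epsilon_i\nabla u_i+\sum_{l=1}^c\kappa_l\nabla h_l.\tag{2}$$

For $\eta>0$, call $z$ *$\eta$-critical for $(h,H)$* if (2) holds with $y_i=e^{u_i(z)}$, some $\kappa$, and some $\epsilon$ with $\sum|\epsilon_i|\le\eta$. Set

$$\theta=\frac1{8M^2},\qquad Q=M^{C_0DM},$$

where $C_0$ is a sufficiently large absolute integer. The constants $C$ in this subsection do not depend on $C_0$.

Given a point $z^0$, write $u_i^0=u_i(z^0)$ and $\lambda_i=|e^{u_i^0}|$. An *$\eta$-path from $z^0$* is a continuous path of $\eta$-critical points, starting at $z^0$, along which $|u_i-u_i^0|\le\theta$ for all $i\in I$. Put

$$\rho_i=\min\{\theta,\,2(\eta/\lambda_i)^{1/Q}\}\quad(i\in H),\qquad \rho_i=\theta\quad(i\notin H).$$

Let $\exp_m(u)=\sum_{j<m}u^j/j!$ and $T_i=e^{u_i^0}\exp_Q(u_i-u_i^0)$. Since $2\cdot4^Q\le Q!$, for $i\in H$ and $\alpha\ge1$ we have

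$$|u_i-u_i^0|\le\min\{1,2\alpha\rho_i\}\quad\Longrightarrow\quad|e^{u_i}-T_i|\le\alpha^Q\eta.\tag{3}$$

**Lemma 2.4.** *Suppose that $|u_i-u_i^0|\le\rho_i$ for all $i$ along an $\eta$-path. Let $\sigma$ be a polynomial of degree at most two whose values at the endpoints differ by at least $a>0$. Then there is an irreducible curve of degree at most $\Delta_1=Q^{CD}$ in $(z,\kappa,\epsilon)$-space on which (2) holds with $y_i=T_i$. It contains a lifted $\sigma$-disc of radius $a/\Delta_1$ on which*

$$|u_i-u_i^0|\le2\rho_i,\qquad|\epsilon_i|\le4M\eta\qquad(i\in I).$$

*Proof.* By (3), each point of the path satisfies (2) with $y_i=T_i$ and $\sum|\epsilon_i|\le2M\eta$. At that point, choose among the $\nabla u_i$ a basis of their span of maximal volume, indexed by $B$. By Cramer's rule, every $\nabla u_i$ has coefficients of modulus at most one in this basis. We may therefore take $\epsilon$ supported on $B$, with $|\epsilon_b|\le2M\eta$.

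Multiply $\sigma$ by a unit scalar so that its real part covers an interval of length $a$ along the path. A single $B$ serves for a set of these values of measure at least $2^{-M}a$. Apply Lemma 2.3 in the at most $3D$ variables $(z,\kappa,(\epsilon_b)_{b\in B})$, with $q=2Q$ and the functions $(u_i-u_i^0)/\rho_i$ and $\epsilon_b/(2M\eta)$. □

The next result is a Łojasiewicz-type inequality that is uniform in all the coefficients. The curve in Lemma 2.4 has degree larger than $Q$, which is too large to prove it. We will use Taylor expansions of order only $M$ to construct a second curve, whose degree is independent of $Q$, and then compute periods on that curve.

**Theorem 2.5.** *Suppose that $|\operatorname{Im}u_i^0|\le1/(2M)$ for $i\in H$. Then, along every $\eta$-path from $z^0$,*

$$|u_i-u_i^0|\le2(\eta/\lambda_i)^{1/Q}\qquad(i\in H).$$

*Proof.* Suppose not. Stop the path when equality first holds for some index, which we call $1$. Put $L=\log(\lambda_1/\eta)$. Then $\rho_1=2e^{-L/Q}\le\theta$, so $L\ge Q$. Apply Lemma 2.4 with $\sigma=u_1$ and $a=\rho_1$.

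*Step 1: shrinking the disc.* Choose a basis $g_1,\dots,g_r$ of the span of the functions $dT_i/d\sigma$, $i\in H$. Let $\mathcal W_l$ be the Wronskian of $g_1,\dots,g_l$, with $\mathcal W_0=1$. List these Wronskians and all minors of the matrix $(\nabla u_i)_{i\in I}$ that are not identically zero. By Lemma 2.2, there is a subdisc $|t|\le2$ on which

$$u_1(t)=u_1(0)+\rho t,\qquad\rho=\rho_1\Delta_1^{-C},$$

and every listed function is holomorphic and nonvanishing, with $|d\log f/dt|\le1/10$.

Among the listed minors of largest order, choose one of largest modulus at $t=0$, and let $B\subset I$ index its columns. Cramer's rule expresses each $\nabla u_i$ in terms of the $\nabla u_b$, $b\in B$, with holomorphic coefficients bounded by $2$. Put $x_i(t)=e^{u_i(t)}$. Using (3), we obtain (2) on this disc with $y_i=x_i$ and a new holomorphic $\epsilon$, supported on $B$, such that $|\epsilon_b|\le10M^2\eta$.

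*Step 2: a norm adapted to the disc.* For $g$ in the span of the $g_l$, define

$$g_{(1)}=g,\qquad g_{(l+1)}=g_{(l)}'-a_lg_{(l)},\qquad a_l=\big(\log(\mathcal W_l/\mathcal W_{l-1})\big)',$$

where primes denote $d/dt$. The Frobenius factorisation of the Wronskian operator gives $g_{(r+1)}=0$. Since $|a_l|\le1$, Gronwall's inequality gives $|g(t)|\le e^2\max_l|g_{(l)}(0)|$ for $|t|\le1$.

Write $f^{[j]}=f^{(j)}/j!$. Cauchy's estimates for the $a_l$ give $|g_{(l)}(0)|\le M^{CM}\max_{j<M}|g^{[j]}(0)|$. Hence every linear combination $f$ of the $T_i$ satisfies

$$\sup_{|t|\le1}|f(t)-f(0)|\le M^{CM}\max_{1\le j\le M}|f^{[j]}(0)|.$$

Define a Hermitian norm on $\mathbb C^H$, and its dual, by

$$\|\omega\|^2=\eta^2|\omega|^2+\sum_{j=1}^M|\omega\cdot x^{[j]}(0)|^2,\qquad\|\zeta\|_*=\max_{\|\omega\|\le1}|\omega\cdot\zeta|.$$

Since $|x_i-T_i|\le\eta$ on the disc, the preceding estimate gives $\|x(t)-x(0)\|_*\le M^{CM}$ for $|t|\le1$. By Cauchy's estimates, there is $t_0=M^{-CM}$ such that

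$$\|x^{[j]}(t)-x^{[j]}(0)\|_*\le\frac1{4M}\qquad(0\le j\le M,\ 0\le t\le t_0).\tag{4}$$

*Step 3: a curve of truncated series.* Work in $\mathbb C[s]/(s^{M+1})$, where $[j]$ denotes the coefficient of $s^j$. Take as unknowns a vector $\xi\in\mathbb C^H$ and the coefficients of series $\hat z$, $\hat\kappa$ and $(\hat\epsilon_b)_{b\in B}$. There are at most $CDM$ unknowns. Put

$$\hat u_i=u_i(\hat z),\qquad\hat x_i=\xi_i\exp(\hat u_i-\hat u_i^{[0]}).$$

Let $V$ be defined by (2) for these series, with $y_i=\hat x_i$. Its equations are polynomials of degree at most $2M+2$. For $0\le j\le M$, impose the inequalities

$$|\hat\epsilon_b^{[j]}|\le10M^2\eta,\qquad|(\hat u_i-u_i^0)^{[j]}|\le1\quad(i\in I),\qquad|\xi_ie^{-u_i^0}-1|\le3\theta\quad(i\in H).$$

Require also that each coordinate of $\hat x^{[j]}-x^{[j]}(0)$, in a fixed $\|\cdot\|_*$-orthonormal basis, has modulus at most $1/(4M)$.

For each $t\in[0,t_0]$, the Taylor series of our disc at $t$, with $\xi=x(t)$, satisfy all these conditions by (4). At these points $\xi_1/x_1(0)=e^{\rho t}$. Apply Lemma 2.3 with $\sigma=\xi_1/x_1(0)$ and $a=\rho t_0$. We obtain a curve of degree at most

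$$\Delta=M^{CDM},$$

and a disc $|\tau|\le1$ on it where the inequalities hold with doubled right-hand sides. In particular,

$$\|\hat x^{[j]}-x^{[j]}(0)\|_*\le\frac1{2\sqrt M}\qquad(0\le j\le M).\tag{5}$$

On this disc, define

$$\zeta=\xi(1/4)-\xi(0),\qquad v=\log\xi(1/4)-\log\xi(0),$$

with logarithms taken coordinatewise. Then $\|\zeta\|_*\le1$ by (5), and the formula for $\sigma$ in Lemma 2.3 gives

$$|v_1|\ge e^{-L/Q}(\Delta_1\Delta)^{-C}.\tag{6}$$

*Step 4: a small differential.* Put

$$\Phi=\sum_{i\in H}\hat x_i,\qquad\omega_i=\partial_\tau\big(\log\xi_i-\hat u_i^{[0]}\big).$$

Take the dot product of (2) with $\partial_s\hat z$ and with $\partial_\tau\hat z$. The multiplier terms vanish because $h(\hat z)=0$. This leaves

$$\partial_s\Phi=\sum_{b\in B}\hat\epsilon_b\,\partial_s\hat u_b\pmod{s^M},\qquad\partial_\tau\Phi=\omega\cdot\hat x+\sum_{b\in B}\hat\epsilon_b\,\partial_\tau\hat u_b\pmod{s^{M+1}}.$$

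The first identity gives $|\Phi^{[j]}|\le M^C\eta$ for $1\le j\le M$. The second, with Cauchy's estimates in $\tau$, then gives $|\omega\cdot\hat x^{[j]}|\le M^C\eta$ for these $j$ and $|\tau|\le1/2$. Also $|\omega|\le CM$ there. By (5),

$$\|\omega\|\le M^C\eta+\tfrac12\|\omega\|.$$

Consequently

$$|\zeta\cdot\omega(\tau)|\le M^C\eta\qquad(|\tau|\le1/2).\tag{7}$$

*Step 5: periods.* The functions $\tau$, $\xi_i$ and $\zeta\cdot\omega$ are meromorphic on the normalisation of the curve. Let $\mathcal E$ be their exceptional set with respect to $\tau$. Replace $\Delta$ by a fixed power, so that it bounds $|\mathcal E|$ and the degrees of these functions. Choose a circle $\gamma$ centred at $0$, of radius between $1/3$ and $1/2$, at distance at least $1/(20\Delta)$ from $\mathcal E$. Fix $\tau_0\in\gamma$.

Let $K\ge100\Delta$. From the closed square of side $2K$ centred at $0$, remove the open squares of side $2/K$ centred at the points of $\mathcal E$. All squares have sides parallel to the axes. Let $\Omega$ be the component that contains $\gamma$. Let $\widetilde\Omega$ be the component of its preimage that contains the lift of $\gamma$ in our disc.

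The lines containing the sides of the squares, and the two axis-parallel lines through $\tau_0$, give $\widetilde\Omega$ a cell structure with at most $\Delta^C$ cells. Every point can thus be reached from the base point along at most $\Delta^C$ lifted segments. Loops of the same kind generate the fundamental group. By Lemma 2.2 and (7), there is an absolute $C_1\ge1$ such that, with

$$\Lambda=\Delta^{C_1}\log K,$$

the vector $\log\xi$ changes by at most $\Lambda$ along any such path, and $\int|\zeta\cdot\omega|\,|d\tau|\le\eta e^\Lambda$.

Around a generating loop, $\log\xi$ changes by $2\pi\sqrt{-1}\,\nu$ for an integer vector $\nu$, while each $\hat u_i^{[0]}$ returns to its initial value. Therefore

$$|\nu|\le\Lambda,\qquad|\zeta\cdot\nu|\le\eta e^\Lambda.\tag{8}$$

Let $A$ be a matrix whose columns form a maximal independent set of these vectors. Write $v^\perp$ for the component of $v$ orthogonal to its columns. We claim that

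$$|v^\perp|\le C\Delta^4\Lambda K^{-1/\Delta}.\tag{9}$$

To see this, let $b$ be a real unit vector with $A^Tb=0$. Then $g=b\cdot\log\xi$, normalised to vanish at the base point, is single-valued on $\widetilde\Omega$ and satisfies $|g|\le\Lambda$. Let $\delta\le\Delta$ be the degree of the covering, and form

$$F(\tau,Y)=\prod_{w\in\widetilde\Omega,\ w\mapsto\tau}(Y-g(w)).$$

For $|Y|\le\Lambda$, this is holomorphic in $\tau$ and bounded by $(2\Lambda)^\delta$. Apply Cauchy's formula on the union of the rectangles of $\Omega$. The outer boundary has length at most $8K$ and distance at least $K/2$ from $\gamma$. The remaining boundary has length at most $8\Delta/K$ and distance at least $1/(40\Delta)$ from $\gamma$. Hence

$$|\partial_\tau F|\le C\Delta^3(2\Lambda)^\delta/K\quad\text{on }\gamma.$$

Since $F(\tau,g(\tau))=0$, a bound of the same form holds for $|F(\tau_0,g(\tau))|$. So $g(\tau)$ is within $C\Delta^3\Lambda K^{-1/\Delta}$ of one of the $\delta$ roots of $F(\tau_0,\cdot)$. By connectedness, $g$ varies by at most $C\Delta^4\Lambda K^{-1/\Delta}$ on $\gamma$. The maximum principle on our disc now bounds $|b\cdot v|$ and proves (9).

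*Step 6: positivity.* We have $\zeta=Wv$, where $W$ is diagonal with entries

$$w_i=\xi_i(0)\int_0^1e^{sv_i}\,ds.$$

The bounds $|\xi_ie^{-u_i^0}-1|\le6\theta$ and $|\operatorname{Im}u_i^0|\le1/(2M)$ give $|w_i|\ge\lambda_i/2$ and $|\arg w_i|\le1/M$.

Let $S$ range over the row sets for which the square submatrix $A_S$ is invertible, and put $c_S=\det(A_S)^2\prod_{i\in S}w_i$. Then $|\arg c_S|\le1$, so $|\sum c_S|\ge\frac12\sum|c_S|$. By the Cauchy–Binet formula, $A^TWA$ is invertible. Combining that formula with Cramer's rule shows that $\Pi=(A^TWA)^{-1}A^TW$ satisfies

$$\Pi y=\frac{\sum_Sc_SA_S^{-1}y_S}{\sum_Sc_S}.$$

This is the familiar device for bounding weighted projections independently of the weights (Stewart, 1989; Ben-Tal and Teboulle, 1990). As $A$ is integral with entries bounded by $\Lambda$, the operator norm of $\Pi$ is at most $(M\Lambda)^{CM}$.

Since $A\Pi$ fixes $v-v^\perp$ and $A(A^TWA)^{-1}=W^{-1}\Pi^T$, we have

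$$v=v^\perp-A\Pi v^\perp+W^{-1}\Pi^TA^T\zeta.$$

If $A$ has no columns, this just says $v=v^\perp$. By (8) and (9),

$$|v_1|\le(M\Lambda)^{CM}\big(K^{-1/\Delta}+e^{\Lambda-L}\big).$$

Choose $K$ so that $\Lambda=L/2$. For large $C_0$ this satisfies $K\ge100\Delta$, because $L\ge Q$. Comparing with (6) gives

$$L/\Delta^C\le L/Q+CM\log L+CD\log Q+C\log\Delta.$$

For large $C_0$, the term $L/Q$ is at most half the left-hand side. It follows that $L/\log L\le\Delta^C=M^{CDM}$, with $C$ independent of $C_0$. This contradicts $L\ge M^{C_0DM}$ when $C_0$ is large enough. □

### 2.4 Critical points are inherited from smaller problems

From now on $C_0$ is fixed. Call $(h,(u_i)_{i\in I})$ a *generic system* if all the coefficients of these quadratic polynomials are algebraically independent over $\mathbb Q$. By Bertini's theorem, a generic system has two properties:

1. The gradients $\nabla h_l$ are independent on $h=0$. In particular, this set is finite if $c=D$.
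2. The leading forms of all the $h_l$ and $u_i$ have no nonzero common zero at which their gradients are dependent.

A *wall* is a polynomial $u_j-u_o-t_j$ with $j\ne o$ and $t_j\in\mathbb Z$. We use collections of walls with a common $o$ and distinct indices $j$. Adding them to $h$, and deleting the corresponding terms $u_j$, preserves genericity.

**Lemma 2.6.** *Take a generic system. Let $h'$ consist of $h$ and possibly some walls, with at most $D$ polynomials in total. Let $y_i(z,s)$ be entire in $z$ and affine in $s\in[0,1]$. Let $\mathcal K$ be a connected component of the set of $(z,\kappa,s)$ satisfying*

$$h'(z)=0,\qquad\sum_{i\in I}y_i\nabla u_i=\sum_l\kappa_l\nabla h'_l.\tag{10}$$

*If the $u_i$ are bounded and $\sum y_i\ne0$ on $\mathcal K$, then its fibre over each $s$ consists of finitely many isolated solutions. Their total multiplicity is independent of $s$.*

*Proof.* Moving the wall terms to the left does not change $\sum y_i$. Thus the gradients of the $h_l$ and $u_i$ are dependent on $\mathcal K$. If $z$ were unbounded, a limit of $z/|z|$ would contradict property 2. Property 1 for $h'$ then bounds $\kappa$, so $\mathcal K$ is compact.

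The solution set is semianalytic, so its components are relatively open and path connected. Each fibre of $\mathcal K$ is therefore a compact complex analytic set in affine space, and is finite. The last assertion is the homotopy invariance of degree. □

A *solution* of a generic system is a pair $(z,\kappa)$ satisfying (10) with $h'=h$ and $y_i=e^{u_i}$. If $|I|=n$, call it *admissible* when

$$|\operatorname{Im}u_i(z)|\le(M-n+1)\theta\qquad(i\in I).$$

Letting $\eta\to0$ in Theorem 2.5 shows that the $u_i$ are constant on the component of an admissible solution. By Lemma 2.6, that solution is isolated. Let $N(c,n)$ be the supremum of the number of admissible solutions, with multiplicity, over generic systems with $c$ constraints and $n$ terms.

We will use integers

$$P=\Delta_1^C,\qquad G=P^{CD},$$

with sufficiently large constants, chosen in this order. At an admissible solution $z^0$, sort the numbers $\log\lambda_i$ increasingly and cut at the first gap of length at least $G$. The indices below the cut form the *light set* $J$, and the others form the *heavy set* $H$. If there is no such gap, take $J=I$. Put

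$$\lambda=\max_{j\in J}\lambda_j,\qquad r_i=(\lambda/\lambda_i)^{1/(2Q)}\quad(i\in H),\qquad r_j=\theta\quad(j\in J).$$

If $H\ne\emptyset$, multiply the light terms by $s\in[0,1]$. Call the solution *inert* if $|u_i-u_i^0|<\theta$ for all $i\in I$ throughout its component in this homotopy. Each such component ends at admissible solutions of $(h,(u_i)_{i\in H})$, and distinct components are disjoint. By Lemma 2.6,

$$\text{the inert solutions with a given heavy set $H$ have total multiplicity at most }N(c,|H|).\tag{11}$$

**Lemma 2.7.** *Suppose that $H\ne\emptyset$ and the solution $z^0$ is not inert. Let $o\in H$ minimise $\lambda_o$. Then one can add to $h$ between $1$ and $D-c$ walls $u_j-u_o-t_j$, with $j\in J$ and $1\le t_j\le P$, so that the resulting system with terms $(u_i)_{i\in H}$ has an admissible solution $z^*$ satisfying*

$$|u_i(z^*)-u_i^0|\le r_i\qquad(i\in H).$$

*Proof.* Put $L=\log(\lambda_o/\lambda)\ge G$ and $\ell_k=(3ML)^{P^k}$. Choose $G$ large enough that $\ell_{D+1}\le e^{L/(2Q)}$ for every $L\ge G$. Then

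$$\ell_kr_i^2\le r_i\le\theta/2\qquad(k\le D+1,\ i\in H).\tag{12}$$

We construct constraints $h^k$, consisting of $h$ and $k$ walls, and points $z^k$ that are $\ell_k\lambda$-critical for $(h^k,H)$ and satisfy

$$|u_j(z^k)-u_o(z^k)|\le\ell_k\quad(j\in J),\qquad|u_i(z^k)-u_i^0|\le\ell_kr_i^2\quad(i\in H).\tag{13}$$

These conditions hold at $k=0$. Given $z^k$, use the notation $\rho_i$ and $T_i$ of section 2.3 with base point $z^k$ and $\eta=\ell_k\lambda$. Theorem 2.5 applies, since $(M+1)\theta\le1/(2M)$. Along any $\eta$-path from $z^k$, it gives

$$|u_i-u_i(z^k)|\le\rho_i\le2(2\ell_k)^{1/Q}r_i^2\le\ell_kr_i^2\qquad(i\in H).\tag{14}$$

Suppose first that no such path moves any $u_i$ by $\theta$. Then $k\ge1$, because a solution that is not inert supplies such a path at $k=0$. Multiply the vector $\epsilon$ in (2) at $z^k$ by $s\in[0,1]$. On the component of $z^k$ in this homotopy, the $u_i$ are bounded and

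$$\operatorname{Re}\Big(\sum_{i\in H}e^{u_i}-s\sum_{i\in I}\epsilon_i\Big)\ge e^L\lambda/2-\ell_k\lambda>0.$$

Lemma 2.6 gives a point $z^*$ at $s=0$. By (12)–(14), it satisfies $|u_i(z^*)-u_i^0|\le2\ell_kr_i^2\le r_i$ for $i\in H$. It is admissible because $|H|<n$, so we are done.

Otherwise, some path moves a function $u_j$ by $\theta$. By (12) and (14), $j\in J$, and $\sigma=u_j-u_o$ moves by at least $\theta/2$. Thus $j$ has not yet been used for a wall, and $c+k<D$. Apply Lemma 2.4, and let $\mathcal E$ be the exceptional set of the functions $\epsilon_i$ and $u_i-u_i(z^k)$ on the resulting curve. It has at most $\Delta_1^C$ points.

Choose an integer $t_j\in[1,|\mathcal E|+1]$ at distance at least $1/2$ from $\mathcal E$. The rays from $t_j$ that meet the $\sigma$-disc fill an angle of at least $(\ell_k\Delta_1)^{-C}$. Those passing within $1/K$ of a given point of $\mathcal E$ fill an angle of at most $C/K$. Hence, for $K=(\ell_k\Delta_1)^C$, some segment of length at most $2K$ joins the disc to $t_j$ and stays at distance at least $1/K$ from $\mathcal E$.

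Lift this segment from the disc, and call its endpoint $z^{k+1}$. It lies on the new wall. By Lemma 2.2, at this endpoint

$$|\epsilon_i|\le4\alpha M\eta,\qquad|u_i-u_i(z^k)|\le2\alpha\rho_i,\qquad\text{where }\alpha=\ell_k^{\Delta_1^C}.$$

Choose $P$ large enough that $t_j\le P$ and $5M^2\alpha^Q\ell_k\le\ell_k^P=\ell_{k+1}$. Then (13) holds for $k+1$. Also $2\alpha\rho_i\le1$ for $i\in H$, by (12) and (14). Replacing $T_i$ by $e^{u_i}$ and using (3) gives a total error of at most

$$4M^2\alpha\eta+M\alpha^Q\eta\le\ell_{k+1}\lambda.$$

This completes the step. Since each step requires $c+k<D$, the construction ends in the first case. □

### 2.5 Few critical points share the same heavy exponents

Once the heavy exponents are known to the accuracy of Lemma 2.7, all the terms can be approximated by polynomials and a single exponential.

**Lemma 2.8.** *Fix a generic system, a partition $I=J\sqcup H$ with $J\ne\emptyset$, and numbers $u_i^*\in\mathbb C$ for $i\in H$. The admissible solutions $z^0$ with light set $J$ and $|u_i^0-u_i^*|\le r_i$ for all $i\in H$ have total multiplicity at most $G^{CD}$.*

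Here $H$ may be empty, and $r_i$ is evaluated at each solution separately.

*Proof.* Fix $j_0\in J$, put $m=8MG$, and define

$$\tilde y_i=e^{u_i^*}\exp_m(u_i-u_i^*)\quad(i\in H),\qquad\tilde y_j=e^{u_{j_0}}\exp_m(u_j-u_{j_0})\quad(j\in J).$$

Use the homotopy $y_i=se^{u_i}+(1-s)\tilde y_i$, which is the same for all the solutions being counted.

Take one of them, and consider the region where $|u_i-u_i^0|\le r_i$ for all $i\in I$. In this region, a heavy term has error

$$|e^{u_i}-\tilde y_i|\le4\lambda_i(2r_i)^m/m!\le\lambda_ir_i^m\le\lambda e^{-(M+1)G}.$$

For a light term, $|u_j-u_{j_0}|\le MG$, so its error is at most $4\lambda(MG)^m/m!\le\lambda e^{-(M+1)G}$. Solutions of the homotopy in this region are therefore $\eta$-critical for $(h,I)$, with $\eta=M\lambda e^{-(M+1)G}$.

Since $\lambda_j\ge\lambda e^{-(M-1)G}$ for $j\in J$ and $2(Me^{-2G})^{1/Q}<\theta$, we have $2(\eta/\lambda_i)^{1/Q}<r_i$ for every $i\in I$. By Theorem 2.5, the component of $z^0$ cannot reach the boundary of the region. On this component, $\operatorname{Re}\sum y_i\ge\lambda/2-\eta>0$. By Lemma 2.6, it suffices to count the isolated solutions at $s=0$ with $|\operatorname{Im}u_{j_0}|<1$.

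These solve $D+c$ polynomial equations of degree at most $2m$ in $(z,\kappa,x)$, together with $x=e^{u_{j_0}(z)}$. Take any finite collection of them. Adding small generic constants to the polynomial equations splits each into as many simple solutions as its multiplicity. Each simple solution lies on a one-dimensional component of the algebraic set so defined. These curves have total degree at most $(2m)^{2D}$.

On such a curve of degree $\delta$, the map $(u_{j_0},x)$ is nonconstant, since the solution is isolated. Its fibres have at most $2\delta$ points, and its image lies in a plane curve $F(u,x)=0$ of degree at most $2\delta$. We now use a classical estimate (Pólya and Szegő, 1972, Part III, Problem 206.2): a nonzero function $\sum_{k=0}^qP_k(u)e^{ku}$, with polynomials $P_k$ of degree at most $q$, has at most $(q+1)^2+q/\pi$ zeros in $|\operatorname{Im}u|\le1$.

Applied to $F(u,e^u)$, this shows that the curve carries at most $C\delta^3$ solutions. The total is at most $C(2m)^{6D}\le G^{CD}$. □

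### 2.6 The bound holds for every mixture

*Proof of Theorem 2.1.* First consider a generic system. Lemma 2.8 counts the solutions with no heavy terms, and (11) counts the inert ones. Each remaining solution is associated by Lemma 2.7 with a solution of a system with more constraints and fewer terms. For a given light set, there are at most $M(MP+1)^D$ choices of walls. By Lemma 2.8, each solution of the new system accounts for total multiplicity at most $G^{CD}$.

With $R=M(MP+1)^DG^{CD}$, we obtain

$$N(c,n)\le R+\sum_{j=1}^{n-1}\binom nj\Big(N(c,n-j)+R\max_{c<c'\le D}N(c',n-j)\Big),$$

where an empty maximum is zero. Since

$$1+2\sum_{j\ge1}M^j(5M)^{n-j}\le(5M)^n,$$

induction on $n$ gives

$$N(c,n)\le(5M)^nR^{D-c+1}.$$

Our parameters satisfy

$$\log R\le CD\log G\le CD^2\log P\le CD^3\log Q\le CD^4M\log M.$$

Thus $N(0,M)\le M^{CD^5M}$.

Now write an arbitrary mixture (1) as $p=\sum e^{u_m}$, with real quadratic polynomials $u_m$. Let $z^0$ be a real critical point. Theorem 2.5 does not require genericity. Letting $\eta\to0$ in it shows that all the $u_m$ are constant on the component of $z^0$ in the complex critical set. On this component, the critical equation becomes

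$$\sum_m\lambda_m\boldsymbol\Sigma_m^{-1}(\boldsymbol\mu_m-z)=0,$$

which has a unique solution. So $z^0$ is isolated in the complex critical set.

Isolated zeros of a holomorphic map $\mathbb C^D\to\mathbb C^D$ persist under small perturbations, and generic systems are dense. Any finite set of real critical points of $p$ therefore gives at least as many admissible solutions of a nearby generic system. Its size is at most $N(0,M)$. □

Marginal and conditional densities of (1) are mixtures of at most $M$ Gaussians. This gives a counterpart, in every dimension, of Corollary 2.4 of Carreira-Perpiñán and Williams (2003a).

**Corollary 2.9.** *Every $r$-dimensional marginal or conditional density of (1), with $r\ge1$, has at most $M^{Cr^5M}$ modes, whatever the value of $D$.*

## 3 Other approaches to bounding the number of modes

### 3.1 Fewnomial theory

Améndola et al. (2020) applied the theory of Khovanskii (1991) to bound the number of nondegenerate critical points by $2^{D+\binom M2}(5+3D)^M$. Nguyen (2026) improved this to the smaller of

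$$2^{D+\binom{M-1}2}\big(D+2\min(D,M-1)+1\big)^{M-1}$$

and

$$2^{\binom{M-1}2}(D+1)\big((2M-1)(D+1)\big)^{M-1}.$$

Nguyen also gains a factor of about two for modes and gives refinements for homoscedastic mixtures. All these bounds retain the quadratic exponent. It arises because the exponentials are eliminated one at a time, with degrees roughly doubling at each step. Theorem 2.1 is stronger whenever $D^5\log M$ is at most a sufficiently small constant times $M$.

### 3.2 Transcendence and complex analysis

Wang (2026) proved that homoscedastic mixtures have finitely many critical points, using the functional transcendence theorem of Ax (1971). Améndola and Rodriguez (2026) and Okuno (2026) extended this to arbitrary covariances. Theorem 2.5 is a quantitative version of their exclusion of critical curves. Steps 4 and 5 of its proof are modelled on Ax's use of the forms $d\xi_i/\xi_i-du_i$ and their residues.

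Wronskian factorisations are classical, and were recently used by Binyamini et al. (2026) to count zeros in one variable. Gabrielov (1999) obtained singly exponential bounds for the related local problem of the multiplicity of a zero along a trajectory. Counting critical points in a complex domain also underlies the work of Polyanskiy and Wu (2020) and Han et al. (2026) on maximum likelihood estimation of mixtures.

### 3.3 Exact values and lower bounds

The maximum number of modes is $M$ for $D=1$ (Carreira-Perpiñán and Williams, 2003a; Silverman, 1981, for equal variances). It is $D+1$ for $M=2$ (Ray and Ren, 2012), and four for three homoscedastic components with $D\ge2$ (Okahara and Kobayashi, 2026). Edelsbrunner et al. (2013) constructed isotropic mixtures with superlinearly many modes. Améndola et al. (2020) obtained $\binom MD+M$ modes for $D\ge2$ with unrestricted covariances.

## 4 Applications

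### 4.1 Multivalued regression

Suppose that a joint density $p(\mathbf x,\mathbf y)$ is a mixture of $M$ Gaussians, and that the predictions at $\mathbf x$ are the modes of $p(\mathbf y|\mathbf x)$. If the output dimension is fixed, Corollary 2.9 bounds their number by $2^{O(M\log M)}$. This holds for every input and is independent of the input dimension.

### 4.2 Clustering

Modal clustering assigns one cluster to each mode of a density estimate. For a Gaussian kernel estimate on $N\ge2$ points, Theorem 2.1 bounds the number of clusters by $N^{CD^5N}$, even if each point has its own weight and bandwidth matrix. For homoscedastic or isotropic kernels, all critical points lie in the convex hull of the data (Carreira-Perpiñán and Williams, 2003a). Restricting the density to the affine span of the data then lets us replace $D$ by the dimension of that span.

## 5 Conclusion

In every fixed dimension, a mixture of $M$ Gaussians has at most $2^{O(M\log M)}$ critical points, uniformly in its parameters. We have not optimised the constant or the power $D^5$, and the result is not intended to improve numerical bounds for small $M$. We also do not claim that it is sharp, since the published lower bounds in fixed dimension are polynomial in $M$. A natural next step towards a polynomial upper bound is to decide whether Theorem 2.5 holds with $Q$ polynomial in $M$ when $D$ is fixed.
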